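# A Short Proof for Convolutional Deep Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional deep set theorem factorises every continuous translation-equivariant function on data sets through one fixed functional encoding. This paper gives a short, self-contained proof. The key is a single inequality: the squared norm of an encoding is at least a constant times the number of data points. The proof also shows that the factorisation needs neither a maximum data set size nor a closed domain.

**Outline.** Section 1 explains the idea, and Section 2 fixes notation. In Section 3, we state the theorem and compare the new proof with the existing one. Section 4 concludes. The complete proof is in Appendix A.

**Attributions and relationship to prior work.** The theorem and its encoder are due to Gordon et al. (2020, Theorem 1). We work from the version in the thesis of Bruinsma (2022, Theorem 4.8), whose Appendix B.2 presents their proof. To our knowledge, that is the simplest proof available so far. Kawano et al. (2021) and Holderrieth et al. (2021) treat other groups. The former keep the closed domain and the size bound, and the latter refer to Gordon et al. for continuity. Young (2026, Proposition 20) shows injectivity for distinct inputs.

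Several ingredients below are borrowed. Inverting a sum of features to obtain the decoder, and using power sums as features, come from Zaheer et al. (2017). Separating inputs with the kernel and outputs with power sums comes from Gordon et al. Equation (A.2) is the classical generating function for Newton's identities. Splitting a sequence into a convergent part and an escaping part is familiar from concentration–compactness (Lions, 1984). Inequality (A.1) is the pointwise bound (B.30) of the thesis, summed over the data points. Our contribution is the use of this summed bound in Lemma A.1, and the shorter proof and stronger statement that result.

## 1 Introduction

A convolutional deep set encodes a data set $D$ as a function $\mathsf{enc}(D)$ by placing a weighted copy of a kernel $k$ at every input. To factorise a map $\pi$ through this encoding, one takes the decoder $\pi \circ \mathsf{enc}^{-1}$. The difficulty is to show that $\mathsf{enc}^{-1}$ is continuous, because the space of data sets is not compact. Along a sequence of data sets, the number of points can grow, and points can move off to infinity.

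The existing proof treats these two problems separately. For a fixed number of points, it estimates the tails of the limiting encoding to confine all inputs to a box. It then pastes together finitely many sizes, which is where it needs a maximum size.

We treat both problems with the inequality

$$\|\mathsf{enc}(D)\|^2 \ge k(0)\,|D|.$$

Applied to whole data sets, it bounds the number of points. Applied to just the points that move off to infinity, it shows that there are none, because their encoding turns out to tend to zero. We never have to estimate where the points are.

## 2 Functions on Data Sets

Let $\mathcal{X} = \mathbb{R}^d$, and let $\mathcal{Y} \subseteq \mathbb{R}$ be compact. A *data set* is a finite unordered list of points $(x,y) \in \mathcal{X} \times \mathcal{Y}$. It may be empty and may contain repeats. Write $|D|$ for the number of points, $A \oplus B$ for concatenation, and $\mathcal{D}$ for the collection of all data sets. (The thesis writes $[\mathcal{D}]$.)

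Data sets of different sizes are at distance $\infty$. For equal sizes, the distance is the minimum of $\|\mathbf{x} - \mathbf{x}'\|_2 + \|\mathbf{y} - \mathbf{y}'\|_2$ over all orderings of the points. This is a metric, because the reorderings form a finite group of isometries. Thus $D_m \to D$ means that eventually $|D_m| = |D|$, and that the points can be numbered so that the $i$th point of $D_m$ converges to the $i$th point of $D$ for every $i$.

**Definition 2.1** (Multiplicity). *A data set has* multiplicity at most $K$ *if no input occurs in it more than $K$ times.*

For $\tau \in \mathcal{X}$, the translation $\mathsf{T}_\tau$ adds $\tau$ to every input of a data set, and it sends a function $f$ on $\mathcal{X}$ to $f(\,\cdot - \tau)$. A *translation space* is a topological space on which translations act. We do not need the action to be continuous.

**Definition 2.2** (Translation equivariance; TE). *A map $\pi$ between translation spaces is* TE *if it commutes with every $\mathsf{T}_\tau$.*

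## 3 Convolutional Deep Sets

Our conditions on the kernel are those of the thesis.

**Assumption 3.1** (Kernel). *The function $k\colon \mathcal{X} \to \mathbb{R}$ is continuous and strictly positive definite: for distinct $x_1, \ldots, x_n$, the matrix $(k(x_i - x_j))_{i,j}$ is symmetric and positive definite. Moreover, $k(0) = \sigma^2 > 0$, $k \ge 0$, and $k(\tau) \to 0$ as $\|\tau\|_2 \to \infty$.*

Write $k_x = k(\,\cdot - x)$. Let $\mathbb{H}$ be the reproducing kernel Hilbert space of $k$ (Aronszajn, 1950). This is a Hilbert space of functions on $\mathcal{X}$ which contains every $k_x$ and satisfies $\langle f, k_x \rangle = f(x)$ for all $f \in \mathbb{H}$. Give $\mathbb{H}^{K+1}$ the norm $\|f\|^2 = \sum_{j=0}^K \|f_j\|^2$, and call $f_j$ the $j$th *channel* of $f$. The encoder is

$$\mathsf{enc}\colon \mathcal{D} \to \mathbb{H}^{K+1}, \qquad \mathsf{enc}(D) = \sum_{(x,y) \in D} \phi(y)\, k_x, \qquad \phi(y) = (1, y, \ldots, y^K). \tag{3.1}$$

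The statement in the thesis prints the first entry of $\phi$ as $0$. This is a misprint for $y^0 = 1$, which its proofs use.

**Theorem 3.2** (Convolutional deep set). *Let $k$ satisfy Assumption 3.1. Let $\mathcal{D}' \subseteq \mathcal{D}$ be closed under translations and consist of data sets of multiplicity at most $K$. Set $\mathbb{H}' = \mathsf{enc}(\mathcal{D}')$, with the topology inherited from $\mathbb{H}^{K+1}$.*

1. *The set $\mathbb{H}'$ is closed under translations, and $\mathsf{enc}\colon \mathcal{D}' \to \mathbb{H}'$ is a TE homeomorphism. If $\mathcal{D}'$ is closed in $\mathcal{D}$, then $\mathbb{H}'$ is closed in $\mathbb{H}^{K+1}$.*
2. *For any translation space $Z$, a function $\pi\colon \mathcal{D}' \to Z$ is continuous and TE if and only if $\pi = \mathsf{dec} \circ \mathsf{enc}$ for some continuous and TE $\mathsf{dec}\colon \mathbb{H}' \to Z$.*

*Proof.* If the encodings of a sequence converge, then a subsequence of the data sets converges (Lemma A.1). The encoding identifies the limit (Lemma A.2). Appendix A gives the details. □

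Theorem 4.8 of the thesis is the special case in which $\mathcal{D}'$ is closed and its data sets have bounded size. Section 4.4 of the thesis calls the closedness assumption restrictive and leaves unbounded sizes as an open direction. Theorem 3.2 applies, for instance, with $K = 1$ to *all* finite data sets with distinct inputs. Table 3.1 compares the two proofs.

Table 3.1: The steps of the two proofs. Lemmas B.1 to B.3 are those of the thesis.

| Step | Existing proof | This proof |
|---|---|---|
| No point escapes | Uniform convergence and a tail estimate for the limit (B.2) | Inequality (A.1) for the escaping points |
| Varying sizes | Disjoint closed images and the pasting lemma (B.3) | Inequality (A.1) for the whole data set |
| Injectivity | Interpolating functions, a permutation built in two stages, and Lemma 4 of Zaheer et al. (B.1) | Comparison of coefficients |
| Continuous inverse | Restriction to compact boxes and the compact–Hausdorff theorem (B.2) | Uniqueness of subsequential limits |

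It matters that the encoder sums rather than averages. For kernels vanishing at infinity, probability measures can spread out so that their embeddings tend to zero in norm (Simon-Gabriel et al., 2020). Inequality (A.1) says that unit point masses cannot do this when $k \ge 0$. In a related spirit, Hadži Veljković et al. (2026) read off the number of points from the integral of the density channel. Using the norm avoids any integrability assumption on $k$.

The same proof covers compact $\mathcal{Y} \subseteq \mathbb{R}^p$ if $\phi$ lists all monomials of degree at most $K$, starting with $1$. Only Lemma A.2 changes. There, choose $u$ such that $y \mapsto \langle u, y \rangle$ separates the finitely many distinct outputs of the two data sets. The powers of $\langle u, y\rangle$ up to order $K$ are linear combinations of the entries of $\phi(y)$, so the scalar argument applies.

The thesis derives its result on diagonal translations, Theorem 4.9, from Theorem 4.8 with doubled input dimension. Since $d$ is arbitrary here, Theorem 3.2 can be substituted in that derivation, which we do not otherwise change.

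Finally, the decoder is only defined on $\mathbb{H}'$, as in the thesis. If $\mathcal{D}'$ is not closed, the decoder may have no continuous extension. Take $d = K = 1$, $\mathcal{Y} = [-1,1]$, all data sets with distinct inputs, and $\pi(D) = \sum_{(x,y) \in D} y^2$, with translations acting trivially on $\mathbb{R}$. The encodings of $\{(0,1), (1/m,-1)\}$ and $\{(0,0), (1/m,0)\}$ both tend to $(2k_0, 0)$, but $\pi$ equals $2$ on the first sequence and $0$ on the second.

## 4 Conclusion

We proved the convolutional deep set theorem from two short lemmas. The first follows from additivity of the encoder and a lower bound on its norm, and the second from a comparison of coefficients. Both lemmas concern the whole space of data sets, so no size bound is needed. Closedness of the domain is used only to conclude that the image is closed.

## A Proofs for Section 3

The reproducing property gives $\langle k_x, k_{x'} \rangle = k(x - x')$ and $|f(x)| \le \sigma \|f\|$. We use three consequences:

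- Convergence in $\mathbb{H}$ implies pointwise convergence.
- The functions $k_x$ are linearly independent, since their Gram matrices are nonsingular.
- The map $\mathsf{enc}$ is continuous on $\mathcal{D}$, since $\|k_x - k_{x'}\|^2 = 2\sigma^2 - 2k(x - x')$.

**Lemma A.1.** *Let $(D_m)_{m \ge 1} \subseteq \mathcal{D}$. If $\mathsf{enc}(D_m)$ converges in $\mathbb{H}^{K+1}$, then a subsequence of $(D_m)_{m\ge1}$ converges in $\mathcal{D}$.*

*Proof.* Let $D$ be any data set, with inputs $x_1, \ldots, x_{|D|}$. Keeping only the zeroth channel, and then only the diagonal terms (as $k \ge 0$), we get

$$\|\mathsf{enc}(D)\|^2 \;\ge\; \Big\| \sum_i k_{x_i} \Big\|^2 \;=\; \sum_{i,j} k(x_i - x_j) \;\ge\; \sigma^2 |D|. \tag{A.1}$$

Hence the sizes $|D_m|$ are bounded. Pass to a subsequence of constant size and number the points. Since $\mathcal{Y}$ is compact, there is a further subsequence along which, for every $i$, the $i$th point either converges or has an input tending to infinity. Split $D_m = A_m \oplus B_m$ accordingly, so that $A_m$ converges to some $A \in \mathcal{D}$. Then

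$$\mathsf{enc}(B_m) = \mathsf{enc}(D_m) - \mathsf{enc}(A_m)$$

converges in norm. It also tends to zero pointwise, being a sum of a fixed number of terms $\phi(y)\,k(\,\cdot - x)$ with $y$ bounded and $\|x\|_2 \to \infty$. Its limit in norm is therefore zero, and (A.1) gives $|B_m| \to 0$. So $B_m$ is empty, and $D_m \to A$ along the subsequence. □

**Lemma A.2.** *Let $D, E \in \mathcal{D}$, where $D$ has multiplicity at most $K$. If $\mathsf{enc}(D) = \mathsf{enc}(E)$, then $D = E$.*

*Proof.* Fix $x \in \mathcal{X}$. Let $a_1, \ldots, a_s$ be the outputs of $D$ at $x$, and set $p_j = \sum_i a_i^j$. For $0 \le j \le K$, the coefficient of $k_x$ in channel $j$ of $\mathsf{enc}(D)$ is $p_j$. By linear independence, the outputs of $E$ at $x$ have the same power sums $p_0, \ldots, p_K$. In particular, there are $p_0 = s \le K$ of them. For small $t$, expanding $\log(1 - a_i t)$ gives

$$\prod_{i=1}^s (1 - a_i t) = \exp\Big( -\sum_{j \ge 1} \frac{p_j t^j}{j} \Big). \tag{A.2}$$

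The left side is a polynomial of degree at most $K$, and the Taylor coefficients of the right side up to $t^K$ depend only on $p_1, \ldots, p_K$. So $D$ and $E$ give the same polynomial. Reversing its $s+1$ coefficients, they give the same $\prod_{i=1}^s (t - a_i)$. Hence they have the same outputs at $x$, counted with repeats. This holds for every $x$, so $D = E$. □

*Proof of Theorem 3.2.* (1): Since $\mathsf{T}_\tau k_x = k_{x+\tau}$, the encoder is TE, and so $\mathbb{H}'$ is closed under translations. The map $\mathsf{enc}\colon \mathcal{D}' \to \mathbb{H}'$ is continuous, and it is bijective by Lemma A.2.

Suppose that $D_m \in \mathcal{D}'$ and $\mathsf{enc}(D_m) \to f$. By Lemma A.1, every subsequence of $(D_m)_{m\ge1}$ has a further subsequence converging to some $E \in \mathcal{D}$. By continuity, $\mathsf{enc}(E) = f$. We draw two conclusions.

- If $f = \mathsf{enc}(D)$ with $D \in \mathcal{D}'$, then every such $E$ equals $D$ by Lemma A.2. Thus $D_m \to D$, so the inverse of $\mathsf{enc}$ is continuous on $\mathbb{H}'$.
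- If $\mathcal{D}'$ is closed, then $E \in \mathcal{D}'$. Thus $f \in \mathbb{H}'$, so $\mathbb{H}'$ is closed.

(2): The inverse of a TE bijection is TE, and compositions of continuous TE maps are continuous and TE. Therefore, if $\pi$ is continuous and TE, so is $\mathsf{dec} = \pi \circ (\mathsf{enc}|_{\mathcal{D}'})^{-1}$, and $\pi = \mathsf{dec} \circ \mathsf{enc}$. Conversely, if $\mathsf{dec}$ is continuous and TE, so is $\mathsf{dec} \circ \mathsf{enc}$. □
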